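\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{claimKH}{Claim KH}

\title{Universal Consistency of Wide and Deep ReLU Neural Networks:\\
A Corrected Theorem with an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Ko and Huo (arXiv:2401.04286) asserts the universal strong consistency of logistic loss minimizers over ReLU networks with width or depth at least $n$, linearly many nonzero weights, and an increasing bound on the weights. We show that this statement is false, so it cannot be proved at full strength. It fails for degenerate architectures, and even with five hidden layers of width $n$ it fails for every increasing weight bound and every choice of minimizers. We then prove the same conclusion, for the same estimator with $2n$ nonzero weights, under a nondegeneracy condition on the architecture and with a weight bound that need not increase. The proof uses only Hoeffding's inequality, the density of shallow networks, and a count of paths.
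\end{abstract}

\section{Introduction}
In binary classification we observe $n$ independent copies of a random pair $(X,Y)\in[0,1]^d\times\{0,1\}$ and use them to predict $Y$ from $X$. No predictor errs with probability below the Bayes risk $L^*$. A rule is universally strongly consistent if its error probability tends to $L^*$ almost surely under every distribution.

For neural networks, results of this kind go back to Farag\'o and Lugosi \cite{FL93} and Lugosi and Zeger \cite{LZ95}, whose networks have one hidden layer with $o(n)$ neurons. At the other extreme, Radhakrishnan, Belkin and Uhler \cite{RBU23} established consistency for certain infinitely wide and deep networks. For finite networks at least as large as the sample, Ko and Huo state the following main theorem \cite[Theorem 3.2]{KH24}.\footnote{We refer throughout to the arXiv version, which uses the logistic loss. We have not examined the text of the ICML 2024 version, whose abstract mentions only the $0$-$1$ loss. Proposition \ref{prop:degenerate} does not depend on the loss.}

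\begin{claimKH}
For every increasing sequence of architectures $S_n$ of width or depth at least $n$, there are a constant $c_d$, depending only on $d$, and an increasing function $\pi:\mathbb{N}\to(0,\infty)$ with the following property. Minimizing the empirical logistic loss over the ReLU networks of architecture $S_n$ with at most $c_dn$ nonzero weights, each of magnitude at most $\pi(c_dn)$, gives a universally strongly consistent rule.
\end{claimKH}

\textbf{Claim KH is false, for two independent reasons.} First, it admits architectures that cannot approximate the Bayes classifier (Proposition \ref{prop:degenerate}). Second, on an architecture that can, every increasing $\pi$ forces every minimizer to overfit some fixed distribution (Theorem \ref{thm:increasing}). We therefore do not prove the claim as stated. \textbf{We prove its conclusion, with $c_d=2$, after restricting the architectures and deleting the requirement that $\pi$ be increasing} (Theorem \ref{thm:main}). When all hidden layers have the same width, the only restrictions are that this width be at least $d+2$ and that $2n$ exceed the depth by an amount tending to infinity.

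The idea is to choose the weight bound so that every network in the class is $\log n$-Lipschitz. Estimation then reduces to the frequencies of polylogarithmically many cells, whatever the size of the network. What remains is to check that weights this small can still express any fixed shallow network. The Stone--\v{C}ech compactification, Wald's method and the interpolation theorems of \cite{KH24} play no role.

Several ingredients are borrowed. That small weights can compensate for a large network is Bartlett's principle \cite{Bar98}, and control through paths and Frobenius norms appears in \cite{NTS15}. Learning over Lipschitz classes is studied in \cite{vLB04}, and for networks in \cite{BBS21}. The passage from logistic to classification risk is Zhang's inequality \cite{Zha04}, which we reprove. Thus Lemma \ref{lem:stat} is a routine combination of known ideas. The conversion of a shallow network into one of width $d+2$ is taken from Hanin \cite{Han17}. The closest positive results we know, \cite{YZ23} and \cite{ZX24}, give rates for overparametrized networks under smoothness assumptions, using a constraint or penalty on a product of matrix norms. Our addition is Lemma \ref{lem:net}, which obtains the necessary control from the sparsity and entrywise constraints of \cite{KH24} alone.

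On the negative side, M\"ucke and Steinwart \cite{MS19} show that good and bad interpolating minimizers can coexist. Kohler and Krzy\.zak \cite{KK19} show that regression estimates with nearly minimal training error fail on a discrete design that depends on $n$. Theorem \ref{thm:increasing} applies their mechanism at infinitely many scales of a single distribution.

\subsection{Organization}
Section \ref{sec:prelim} sets up the problem. Section \ref{sec:consistency} states the corrected theorem, and Section \ref{sec:counter} states the counterexamples. Appendix \ref{app:discussion} discusses the original argument, and Appendix \ref{app:proofs} contains the proofs. The separate results of \cite{KH24} on rates of convergence are not treated here.

\section{Preliminaries}\label{sec:prelim}
Let $P$ be the law of $(X,Y)$, let $\mu$ be the law of $X$, and put $u(x)\defeq 2E[Y\mid X=x]-1$. A measurable function $f:[0,1]^d\to\mathbb{R}$ predicts $1$ where $f\ge0$ and $0$ elsewhere. Its error probability $L(f)$ satisfies \cite[Theorem 2.2]{DGL96}
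\begin{equation}\label{eq:excess}
L(f)-L^*=\int_{\Delta(f)}|u|\,d\mu,\qquad \Delta(f)\defeq\{f\ge0\}\,\triangle\,\{u\ge0\}.
\end{equation}

\subsection{Notations}
We write $P_n$ for the empirical measure of the sample, and $Ph$, $P_nh$ for integrals. Lipschitz constants on the cube refer to the $\ell^1$ distance. The logistic loss $l(t,y)\defeq\log(1+e^{-(2y-1)t})$ is $1$-Lipschitz in $t$, and we put $l_f(x,y)\defeq l(f(x),y)$. If $\bar t$ is the point of $[-\log n,\log n]$ nearest to $t$, then
\begin{equation}\label{eq:clip}
l(\bar t,y)\le l(t,y)+1/n,
\end{equation}
because clipping either does not increase the loss or makes it equal to $\log(1+1/n)$.

\subsection{Neural networks}
An \textbf{architecture} is a tuple $S=(D,N_0,\dots,N_D)$ with depth $D\ge2$, $N_0=d$ and $N_D=1$. Layers $1,\dots,D-1$ are hidden. A network consists of affine maps $T_\ell(z)=A_\ell z+b_\ell$ from $\mathbb{R}^{N_{\ell-1}}$ to $\mathbb{R}^{N_\ell}$. It realizes the function $T_D\circ\varrho\circ T_{D-1}\circ\dots\circ\varrho\circ T_1$ on $[0,1]^d$, where $\varrho(t)=\max\{t,0\}$ acts coordinatewise. Its \textbf{weights} are the entries of all the $A_\ell$ and $b_\ell$.

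Let $\F(S,M,B)$ be the set of functions realized with architecture $S$ and at most $M$ nonzero weights, all in $[-B,B]$. The class in Claim KH is $\F(S_n,c_dn,\pi(c_dn))$. The parameter set is compact, so empirical logistic loss minimizers exist. They can be chosen measurably, since a continuous function on a product of two compact metric spaces has a Borel selection of minimizers in one variable \cite{BP73}. Our results do not depend on the choice.

Let $\G$ be the linear span of the functions $\varrho(w\cdot x+\beta)$, that is, the set of \textbf{shallow networks}. It is classical that $\G$ is dense in $C([0,1]^d)$ \cite{Pin99}. Indeed, the functions $e^{w\cdot x}$ span a dense subspace by the Stone--Weierstrass theorem, and each is a uniform limit of piecewise linear functions of $w\cdot x$. Hence $\G$ is dense in $L^1(\mu)$ for every $\mu$.

\subsection{Path counting}
Consider the layered graph with $1,N_1,\dots,N_{D-1},1$ vertices in layers $0,\dots,D$ and all edges between consecutive layers. The edges entering layer $\ell$ form \textbf{level} $\ell$. A \textbf{skeleton} is a set of edges, and a \textbf{path} runs from layer $0$ to layer $D$ using one edge of each level. For $M\ge D$, let $\Gamma(S,M)\ge1$ be the largest number of paths in a skeleton with at most $M$ edges.

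The number of paths in a skeleton is the product of its $D$ adjacency matrices. If level $\ell$ has $m_\ell$ edges, this product is at most $\sqrt{m_1\cdots m_D}$, because the Frobenius norm is submultiplicative. The AM--GM inequality and the bound $m\le2^{m-1}$ for integers $m$ give, respectively,
\begin{equation}\label{eq:paths}
\Gamma(S,M)\le(M/D)^{D/2}\qquad\text{and}\qquad\Gamma(S,M)\le2^{(M-D)/2}.
\end{equation}

\section{Universal consistency}\label{sec:consistency}
Our first lemma contains all the probability in the argument and does not depend on the architecture. It is proved in Appendix \ref{proof:stat}.

\begin{lemma}\label{lem:stat}
Let $\F_n$ be sets of $\log n$-Lipschitz functions on $[0,1]^d$ such that each $g\in\G$ belongs to $\F_n$ for all large $n$. Then for every $P$, with probability $1$, every sequence $\widehat f_n\in\argmin_{f\in\F_n}P_nl_f$ satisfies $L(\widehat f_n)\to L^*$.
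\end{lemma}

Now let $S_n$ be architectures of depth $D_n$, and let $M_n$ be integers.

\begin{assumption}\label{ass:arch}
For all large $n$, every hidden layer of $S_n$ has at least $d+2$ neurons, and either $D_n\ge n-2$ or the first and last hidden layers (which may coincide) each have at least $n$ neurons.
\end{assumption}

\begin{assumption}\label{ass:budget}
We have $M_n-D_n\to\infty$ and $M_n\le2\max\{n,D_n\}$.
\end{assumption}

The offset in $D_n\ge n-2$ only accommodates the way layers are counted in \cite{KH24}. For large $n$, define the weight bound
\begin{equation}\label{eq:bound}
B_n\defeq\left(\frac{\log n}{\Gamma(S_n,M_n)}\right)^{1/D_n}.
\end{equation}
It depends on neither the distribution nor the sample. The next lemma is proved in Appendix \ref{proof:net}.

\begin{lemma}\label{lem:net}
Under Assumptions \ref{ass:arch} and \ref{ass:budget}, every member of $\F(S_n,M_n,B_n)$ is $\log n$-Lipschitz, and each $g\in\G$ belongs to $\F(S_n,M_n,B_n)$ for all large $n$.
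\end{lemma}

The two lemmas together prove the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:arch} and \ref{ass:budget} hold. For every distribution $P$ on $[0,1]^d\times\{0,1\}$, with probability $1$, every sequence
\[
\widehat f_n\in\argmin_{f\in\F(S_n,M_n,B_n)}\frac1n\sum_{i=1}^nl(f(X_i),Y_i)
\]
satisfies $L(\widehat f_n)\to L^*$. In particular, if Assumption \ref{ass:arch} holds and $2n-D_n\to\infty$, then the rule in Claim KH is universally strongly consistent with $c_d=2$ and $\pi(2n)=B_n$.
\end{theorem}

\begin{remark}
Here are three examples with $M_n=2n$. In each, a skeleton whose layers alternate between $1$ and $M_n/D_n$ vertices attains the first bound in \eqref{eq:paths}.
\begin{itemize}
\item For one hidden layer of width $n$, $B_n=\sqrt{(\log n)/n}$.
\item For five hidden layers of width $n$, with $n$ divisible by $3$, $B_n=(\log n)^{1/6}\sqrt{3/n}$.
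\item For even depth $n$ and arbitrary hidden widths of at least $d+2$, $B_n=(\log n)^{1/n}/\sqrt2$.
\end{itemize}
Networks of any greater depth are covered by taking $M_n=2D_n$.
\end{remark}

\begin{remark}
We do not claim that Assumption \ref{ass:arch} is necessary. It omits, for example, networks of small depth whose only wide layer is in the middle. Nor do we claim that the minimizers interpolate the data or can be computed efficiently.
\end{remark}

\section{Counterexamples}\label{sec:counter}
We now show that neither of our two changes to Claim KH can simply be dropped. The first result concerns the architecture and is proved in Appendix \ref{proof:degenerate}.

\begin{proposition}\label{prop:degenerate}
Let $X$ be uniform on $[0,1]^d$, and let $Y=1$ exactly when $X$ lies in the Euclidean ball $U$ of radius $1/8$ about the center, so that $L^*=0$. Suppose that (a) every hidden layer of $S$ has one neuron, or (b) $N_1<d$, or (c) $D>M$. Then $L(f)\ge\operatorname{vol}(U)$ for all $B$ and all $f\in\F(S,M,B)$.
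\end{proposition}

Each case refutes Claim KH. For (a), take $n$ hidden layers of width $1$. For (b), take $d\ge4$ and the deep architecture of width $3$ that appears in the proof in \cite{KH24}. For (c), take $n^2$ hidden layers of width $n$.

The second result concerns an architecture that satisfies Assumption \ref{ass:arch}. It is proved in Appendix \ref{proof:increasing}.

\begin{theorem}\label{thm:increasing}
Let $d\ge1$, and let $S_n$ have five hidden layers of width $n$. Let $M_n\ge cn$ for some $c>0$, and let $B_n$ be any real sequence with $\inf_nB_n>0$. Then there is a distribution $P$ such that every measurable choice of $\widehat f_n\in\argmin_{f\in\F(S_n,M_n,B_n)}P_nl_f$ satisfies
\[
\limsup_{n\to\infty}E[L(\widehat f_n)]>L^*.
\]
\end{theorem}

An increasing $\pi$ is bounded below by $\pi(1)>0$. So for this architecture, no choice of $c_d$, of increasing $\pi$ and of minimizers is universally consistent, even in probability.

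\appendix

\section{Discussion on the original argument}\label{app:discussion}
Two steps of the proof in \cite{KH24} fail. First, the realization map is extended to a continuous map from a Stone--\v{C}ech compactification onto the unit ball of $C([0,1]^d)$. That ball is not compact, so no such map exists. Second, a weight bound fixed in advance is said to allow loss at most $(\log2)/n$ at every sample point. But the class has a finite Lipschitz constant, while points with opposite labels may be arbitrarily close or equal.

It is also suggested in \cite{KH24} that each realization $f$ may be rescaled to $f/\max\{1,\|f\|_\infty\}$. All our conclusions hold under this convention as well, since rescaling preserves signs and does not increase Lipschitz constants. Proposition \ref{prop:degenerate} is unaffected. For Theorem \ref{thm:main}, restrict $\G$ and $L^1(\mu)$ to functions bounded by $1$, and in Appendix \ref{proof:stat} use $\psi_x(u)\le\log2-3u^2/8$ in place of the bound on $\psi_x(2u)$. For Theorem \ref{thm:increasing}, minimize each $\phi_I$ in Appendix \ref{proof:increasing} over $[-1,1]$ throughout. Each exceptional interval then costs at least $\log2-\log(1+e^{-1})>0$, so their number is still bounded.

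\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:stat}}\label{proof:stat}
\begin{proof}
Put $K=\log n$ and $N=\lceil K^2\rceil$. Partition $[0,1]^d\times\{0,1\}$ into $2N^d$ cells, each the product of a cube of side $1/N$ and a label. By Hoeffding's inequality \cite{Hoe63}, a cell $Q$ has $|P_n(Q)-P(Q)|>n^{-1/3}$ with probability at most $2\exp(-2n^{1/3})$. By the Borel--Cantelli lemma, almost surely this happens for no cell once $n$ is large. Fix such a sample sequence.

If $f$ is $K$-Lipschitz and $|f|\le K$, then $0\le l_f\le K+1$ and $l_f$ varies by at most $d/K$ on each cell. Replacing $l_f$ by its infimum on each cell gives
\[
|P_nl_f-Pl_f|\le d/K+2N^d(K+1)n^{-1/3}=:\epsilon_n\to0.
\]
Let $\bar f_n$ be $\widehat f_n$ clipped to $[-K,K]$; it defines the same classifier. For $g\in\G$ and large $n$, we have $g\in\F_n$ and $|g|\le K$. Hence, by \eqref{eq:clip} and minimality,
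\[
Pl_{\bar f_n}\le P_nl_{\widehat f_n}+\tfrac1n+\epsilon_n\le P_nl_g+\tfrac1n+\epsilon_n\le Pl_g+\tfrac1n+2\epsilon_n.
\]
The map $f\mapsto Pl_f$ is continuous on $L^1(\mu)$, where $\G$ is dense. Therefore $Pl_{\bar f_n}\to R^*\defeq\inf_{f\in L^1(\mu)}Pl_f$.

It remains to compare the two risks. Writing $u=u(x)$, we have
\[
\psi_x(t)\defeq E[l(t,Y)\mid X=x]=\log2+\log\cosh(t/2)-ut/2.
\]
Thus $\psi_x(t)\ge\log2$ when $ut\le0$, while $\psi_x(2u)\le\log2-u^2/2$ because $\log\cosh u\le u^2/2$. On $\Delta(\bar f_n)$ we have $u\bar f_n\le0$. Comparing $\bar f_n$ with the function obtained by changing it to $2u$ on this set, and then using the Cauchy--Schwarz inequality and \eqref{eq:excess}, we get
\[
Pl_{\bar f_n}-R^*\ge\frac12\int_{\Delta(\bar f_n)}u^2\,d\mu\ge\frac12\bigl(L(\widehat f_n)-L^*\bigr)^2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:net}}\label{proof:net}
\begin{proof}
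Drop the index $n$, and put $\Gamma=\Gamma(S,M)$ and $K=\log n=B^D\Gamma$. With absolute values taken entrywise, every $f$ in the class satisfies $|f(x)-f(x')|\le|A_D|\cdots|A_1|\,|x-x'|$. The nonzero entries of $A_2,\dots,A_D$ and of any one column of $A_1$ form a skeleton with at most $M$ edges. So each entry of the row $|A_D|\cdots|A_1|$ is at most $B^D\Gamma=K$, which proves the first assertion.

Fix $g\in\G$ and write
\[
g=h-C,\qquad h=\sum_{j=1}^ka_j\varrho_j,\qquad\varrho_j(x)=\varrho(w_j\cdot x+\beta_j).
\]
Here $\varrho_1\equiv1$, and $a_1=C$ is a positive integer so large that all partial sums $h_j=\sum_{i\le j}a_i\varrho_i$ are nonnegative on the cube. By homogeneity we may assume that $\beta_j$ and the entries of $w_j$ lie in $[-1,1]$. We build two subnetworks on disjoint hidden neurons, one contributing $-C$ to the output and the other $\lambda h$ with $\lambda\ge1$. Dividing the output weights of the latter by $\lambda$ then realizes $g$. Throughout, $n$ is large in terms of $g$, and hence so are $K$ and $M-D$.

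\medskip\noindent\textbf{Deep case: $M\le2D+4$.}
Here $D$ is large, and \eqref{eq:paths} gives $B^D\ge K2^{-(M-D)/2}\ge2^{-D}$. So $B\ge1/2$.

For the constant, take two neurons with bias $1/2$ in each of the last $2C$ hidden layers, and join consecutive pairs completely with weights $1/2$. Both neurons of the $i$th pair have value $i/2$, so output weights $-1/2$ yield $-C$.

As in \cite{Han17}, let layer $j\le k$ hold the $d+2$ nonnegative numbers $(x,\varrho_j(x),h_{j-1}(x))$, with $h_0=0$, and let layer $k+1$ hold $h(x)$. Each of these layers is $\varrho$ of an affine function of the preceding one. Multiply the matrix and bias of layer $j\le k+1$ by $\epsilon$ and $\epsilon^j$ respectively, where $\epsilon=\epsilon(g)>0$ makes all their entries at most $1/2$ in magnitude. Layer $k+1$ now holds $\epsilon^{k+1}h$.

Let $t=t(g)$ exceed both $k+2C+4$ and the number of weights used so far, and put $J=\lfloor(M-D-t)/2\rfloor$. Join the neuron in layer $k+1$ to the output by a chain with weights $B$. Duplicate the chain's neuron, together with its two connections, in layers $k+2,k+4,\dots,k+2J$. This uses at most $D+2J\le M-t$ weights. Since $k+2J<D-2C$, the duplicates precede the constant subnetwork, so no layer after the $k$th uses more than $3\le d+2$ neurons. The chain delivers $\lambda h$, where
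\[
\lambda=\epsilon^{k+1}B^{D-k-1}2^J\ge\epsilon^{k+1}\min\{1,B^D\}\,2^J\ge\epsilon^{k+1}\min\{2^J,\,K2^{-t/2-1}\}\ge1.
\]

\medskip\noindent\textbf{Wide case: $M>2D+4$.}
Here $M\le2n$ and $D<n-2$, so the first and last hidden layers have at least $n$ neurons. By \eqref{eq:paths}, $B^2\ge K^{2/D}D/M\ge(D+2\log K)/M$.

For the constant, take $q=\lceil C/B^2\rceil$ neurons in the last hidden layer, each with bias $B$ and output weight $-C/(qB)\in[-B,0]$. Put $r=k(d+2)$ and $t=2q+r$. Then $t\le r+2+2CM/(D+2\log K)$, so
\begin{equation}\label{eq:reserve}
t=o(M)\qquad\text{and}\qquad t\le\frac{sM}{6D},\quad\text{where }s\defeq6(r+2+2C).
\end{equation}

We next make room in a skeleton with $\Gamma$ paths and at most $M$ edges. To \emph{thin} a level with $m$ edges by a factor $p$ is to keep the $\lceil m/p\rceil$ edges lying on the most paths. Each path uses exactly one edge of the level, so at least a fraction $1/p$ of the paths survive. While more than $M-t\ge M/2$ edges remain, thin the largest level by $2$. That level has $m>M/(2D)>1$ edges, so the step removes $\lfloor m/2\rfloor\ge m/3>M/(6D)$ of them. By \eqref{eq:reserve} we stop within $s$ steps. Let $m_2$ be the number of edges now in level $2$. Thin level $2$ by $r$, do the same to level $D$ if $D>2$, and discard all edges and vertices that lie on no path. At least $2^{-s}r^{-2}\Gamma$ paths remain. The first hidden layer retains at most $\lceil m_2/r\rceil$ vertices, and the first and last each retain at most $2n/r+1$.

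Put $a=\max_j|a_j|$. Replace each vertex of the first hidden layer by $k$ neurons computing $B\varrho_1,\dots,B\varrho_k$. Replace each edge of level $2$ by $k$ connections with weights $Ba_j/a$, and give every later edge weight $B$. Each former edge of level $2$ transmits $B^2h/a\ge0$, so all later activations act as the identity. Each path therefore contributes $B^Dh/a$, and the total is $\lambda h$ with
\[
\lambda\ge2^{-s}r^{-2}\Gamma B^D/a=K/(2^sr^2a)\ge1.
\]
The first two layers of this subnetwork use at most $k(d+2)\lceil m_2/r\rceil\le m_2+r$ weights. So the two subnetworks together use at most $(M-t)+r+2q=M$. In each of the first and last hidden layers they use at most $k(2n/r+1)+q\le2n/3+o(n)\le n$ neurons, and elsewhere they use only vertices of the skeleton.
\end{proof}

\subsection{Proof of Proposition \ref{prop:degenerate}}\label{proof:degenerate}
\begin{proof}
In each case $f$ is monotone on all lines in some direction. In (a) it is a monotone function of a linear form, in (b) it is constant along $\ker A_1$, and in (c) it is constant because some $A_\ell$ vanishes. Consider such a line that meets $U$. Its chord in $U$ has length at most $1/4$, and it continues inside the cube for at least $3/8$ on both sides. If $f<0$ on the whole chord, the chord is misclassified. Otherwise $f\ge0$ on one entire side, and that side is misclassified. Either way the misclassified length is at least the length of the chord, and Fubini's theorem finishes the proof.
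\end{proof}

\subsection{Proof of Theorem \ref{thm:increasing}}\label{proof:increasing}
\begin{proof}
Put $\F_n=\F(S_n,M_n,B_n)$ and $\delta=\min\{1,\inf_nB_n\}$, and fix an integer $a\ge\max\{2,15/c\}$. As at the start of Appendix \ref{proof:net}, every member of $\F_n$ is $\Lambda_n$-Lipschitz with $\Lambda_n=B_n^6n^5$.

\medskip\noindent\textbf{The distribution.}
We construct nested families $\mathcal I_k$ of $m_k$ disjoint closed intervals of length $\epsilon_k$, starting from $\mathcal I_0=\{[0,1]\}$. Choose a multiple $m_k>m_{k-1}$ of $m_{k-1}$ with $m_k\ge\epsilon_{k-1}^{-2}$, and put $n_k=am_k$. Cut each interval of $\mathcal I_{k-1}$ into $m_k/m_{k-1}$ equal pieces; each has length at least $m_k^{-3/2}$. Let $\mathcal I_k$ consist of their initial segments of length $\epsilon_k$, where
\[
0<\epsilon_k<\min\bigl\{m_k^{-3/2},\,1/(n_k\Lambda_{n_k})\bigr\}.
\]
Choosing a uniformly random subinterval at each stage defines a point $\xi$ that lies in each $I\in\mathcal I_k$ with probability $1/m_k$. Let $X=(\xi,0,\dots,0)$, and identify the intervals with subsets of the first axis. Let $Y$ be independent of $X$ with $P(Y=1)=1/3$. By \eqref{eq:excess}, $L(f)-L^*=\mu(f\ge0)/3$.

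From now on $k$ is large, $m=m_k$, $n=n_k$, and $I$ ranges over $\mathcal I_k$. Every $f\in\F_n$ varies by at most $1/n$ on each $I$.

\medskip\noindent\textbf{The class fits each interval separately.}
The left endpoints $0=z_1<\dots<z_m$ are at least $m^{-3/2}$ apart. So any values in $[-\log n,\log n]$ at these points have a piecewise linear interpolant, constant after $z_m$, of the form
\[
g(x)=\alpha_0+\sum_{i=1}^m\alpha_i\varrho(x_1-z_i),\qquad|\alpha_i|\le T\defeq4m^{3/2}\log n.
\]
We claim that $g\in\F_n$. Let layer $1$ compute $\delta$ and the $\delta\varrho(x_1-z_i)$, and let layer $2$ compute the two numbers $\varrho(\pm\delta^2g/T)$. Using weights of magnitude $\delta$, layer $3$ makes $m$ copies of each, layer $4$ sums each group, layer $5$ makes $m$ copies of each sum, and the output subtracts one group from the other. The result is $(\delta^6m^2/T)g$. The factor exceeds $1$ for large $k$, so shrinking the output weights gives $g$. We have used at most $2m\le n$ neurons per layer and $12m+3\le cn$ weights, all in $[-\delta,\delta]$.

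\medskip\noindent\textbf{Every minimizer overfits.}
Put $\phi_I(v)=\sum_{i:X_i\in I}l(v,Y_i)$. Let $v_I$ minimize $\phi_I$ on $[-\log n,\log n]$, and let $g\in\F_n$ take the value $v_I$ at the left endpoint of each $I$. With $\widehat v_I=\min_I\widehat f_n$, the bound on the variation, minimality and \eqref{eq:clip} give
\[
\sum_I\phi_I(\widehat v_I)\le nP_nl_{\widehat f_n}+1\le nP_nl_g+1\le\sum_I\phi_I(v_I)+2\le\sum_I\inf_{\mathbb{R}}\phi_I+3.
\]
Let $V$ count the intervals that contain exactly one sample point, with label $1$. If such an interval has $\widehat v_I<0$, then $\phi_I(\widehat v_I)-\inf\phi_I>\log2$. Since $5\log2>3$, there are at most four of these exceptional intervals. Hence $\mu(\widehat f_n\ge0)\ge(V-4)/m$. Finally, $E[V]=(n/3)(1-1/m)^{n-1}$, so along $n=n_k$,
\[
E[L(\widehat f_n)]-L^*\ge\frac{E[V]-4}{3m}\longrightarrow\frac{ae^{-a}}{9}>0.\qedhere
\]
\end{proof}

\end{document}
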